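\documentclass[conference]{IEEEtran}
\usepackage{cite,amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newcommand{\A}{\mathcal{A}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\E}{\mathbb{E}}
\DeclareMathOperator{\Fit}{Fit}
\DeclareMathOperator{\adj}{adj}
\DeclareMathOperator{\capa}{cap}

\title{Reshuffling Makes Underfitting Inapproximable for Deterministic Finite-State Learners}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask how far the undecidability of underfitting extends to learners with finite memory, and find that the answer depends on how the data are served. If the dataset is reshuffled in every epoch, the peak capacities of deterministic finite-state learners with $K$ hypotheses are exactly the lower semicomputable numbers in $[0,\log_2K]$. Underfitting is therefore undecidable for these learners, and no algorithm estimates their capacity with smaller worst-case error than a constant guess. If examples are instead sampled with replacement, peak capacity can be computed to any precision.
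\end{abstract}

\section{Introduction}

In the framework of Bashir et al.~\cite{bashir}, an algorithm underfits when its capacity, the information it can move from a dataset into a model, is smaller than the complexity of the data. Sehra, Flores and Monta\~nez~\cite{sehra} proved that one cannot decide whether an algorithm underfits forever. Their learner simulates a Turing machine, and so needs unbounded memory. They suggest that fixed-capacity algorithms, capacity bounds and probabilistic bounds may escape the theorem.

We test these suggestions on a very restricted class. Our learners are deterministic finite automata that read one example per iteration and are not told when an epoch ends. Their capacity is at most $\log K$, where $K$ is the number of hypotheses. (All logarithms are binary.) We study the \emph{peak capacity}, the supremum of capacity over training time, under three standard schedules.
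\begin{itemize}
\item If the data are read repeatedly in a fixed order, peak capacity is the logarithm of an integer that is easy to find.
\item If examples are sampled with replacement, an algorithm computes peak capacity to any precision.
\item If the data are reshuffled in every epoch, peak capacity can be any number in $[0,\log K]$ that a program can approach from below, and no other.
\end{itemize}
The first statement is elementary, and the other two are our main results. For example, some deterministic finite automaton with two hypotheses has peak capacity equal to Chaitin's $\Omega$ under reshuffling. The same automaton has computable peak capacity when it samples with replacement.

\section{Related Work}

The closest technical work concerns probabilistic automata. Building on Freivalds~\cite{freivalds}, Condon and Lipton~\cite{condon} showed that their supremal acceptance probability cannot be approximated; see also~\cite{gimbert,rote}. Elkouss and P\'erez-Garc\'ia~\cite{elkouss} proved that the capacity of a finite-state channel cannot be computed to within $1/5$. Chistikov et al.~\cite{chistikov} proved that boundedness of the ratio of two nonnegative weighted automata is undecidable. These results use random or weighted transitions and optimize over the order of the input. Our hard instances have deterministic transitions, and the order of their input is random.

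We borrow two ideas from that literature: repeating a test that only rarely gives a verdict~\cite{freivalds,condon}, and letting an automaton switch a channel on and off~\cite{elkouss}. Krob~\cite{krob} and Bell~\cite{bell} encoded Diophantine equations in weighted and probabilistic automata. Bell's matrices commute, but his theorem concerns an exact threshold and gives no approximation gap. Descriptions of a range of values by semicomputability are known for entropies of subshifts~\cite{hochman} and, recently, for capacities of Gaussian networks~\cite{gaussian}.

Reshuffling and sampling with replacement are usually compared through convergence rates~\cite{haochen}. We know of no earlier separation between them in computability. Borodin et al.~\cite{borodin} use random arrival order to derandomize online algorithms. Our own extraction of random bits adapts von Neumann's method~\cite{neumann}.

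\subsection{Relation to Sehra et al.~\cite{sehra}}

We use the notions of underfitting from \cite{bashir,sehra} and advance them in three ways: (1) we obtain undecidability for deterministic finite automata in place of arbitrary programs, (2) we show that neither capacity nor the best probability of fitting admits a nontrivial approximation, and (3) we show that sampling with replacement makes capacity approximable for every finite-state learner.

\section{Background}

\begin{definition}[Finite-State Learner]
Fix a hypothesis space $\G$ of size $K\ge2$. A \emph{deterministic finite-state learner} $\A$ consists of a finite example space $Z$, a finite state set $S$ with an initial state, an update table $S\times Z\to S$, and a map $h:S\to\G$. A \emph{randomized} learner instead has a rational stochastic matrix $P_z$ for each $z\in Z$. The model $G_t$ is the value of $h$ after $t$ updates.
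\end{definition}

We also call examples \emph{letters}, so that a dataset is a nonempty word $d\in Z^n$. Repetitions are allowed.

\begin{definition}[Schedules]
Under the \emph{cyclic} schedule the learner reads $ddd\cdots$. Under \emph{sampling with replacement} it reads independent uniformly chosen entries of $d$. Under \emph{reshuffling} it reads a sequence of independent uniformly random rearrangements of $d$, called \emph{epochs}.
\end{definition}

\begin{definition}[Time-indexed Capacity, from~\cite{bashir}]
For a given schedule,
\[
C^t_{\A}=\sup_{\D}I(G_t;D),\qquad D\sim\D.
\]
We let $\D$ range over all distributions on $Z^n$, for all $n\ge1$. The \emph{peak capacity} is $C^*_{\A}=\sup_tC^t_{\A}$.
\end{definition}

\begin{definition}[Dataset Complexity, from~\cite{bashir}]
The complexity $C_d$ is the smaller of two lengths: that of the uncompressed dataset, and that of a fixed universal machine together with its shortest program that labels $d$ correctly.
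\end{definition}

Our constructions only need different letters to be different examples. We take them to be distinct binary feature vectors labeled by one fixed computable rule. Then $1\le C_d\le\kappa$ for a constant $\kappa$ independent of $Z$ and $d$.

\begin{definition}[Underfitting, from~\cite{bashir}]
Relative to a data distribution $\D$, the learner \emph{underfits at iteration $t$} if $C^t_{\A}<\E_{\D}[C_D]$.
\end{definition}

\begin{definition}[Model Underfit, from~\cite{sehra}]
For given $\D$ and $t$, a model $g$ \emph{underfits} $d$ if
\[
\log\frac{\Pr[G_t=g\mid D=d]}{\Pr[G_t=g]}<C_d.
\]
The left side is the \emph{pointwise transfer}. We write $\Fit(\A)$ for the supremum, over $\D$ and $t$, of the probability that $G_t$ does not underfit $D$.
\end{definition}

A real number is \emph{lower semicomputable} if it is the supremum of a computable sequence of rationals. A construction from such a number is \emph{effective} if it can be carried out from a program for the sequence. We write $\capa(W)$ for the Shannon capacity of a stochastic matrix $W$. On matrices of a given size it is a computable function with a computable modulus of continuity.

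We use four published results.
\begin{enumerate}
\item[(R1)] For a computably enumerable set $U\subseteq\mathbb Z_{>0}^2$, one can effectively find an integer polynomial $F$ such that $(k_1,k_2)\in U$ if and only if $F(k_1,\dots,k_m)=0$ for some positive integers $k_3,\dots,k_m$~\cite{matiyasevich}.
\item[(R2)] The first-order theory of the ordered field of real numbers is decidable~\cite{tarski}.
\item[(R3)] A finite channel with $K$ outputs attains its capacity using at most $K$ inputs~\cite[Sec.~4.5]{gallager}.
\item[(R4)] If a real square matrix $\Delta$ has zero row sums and nonpositive off-diagonal entries, each entry of the adjugate $\adj(sI+\Delta)$ is a polynomial in $s$ with nonnegative coefficients. This is part of the matrix-forest theorem~\cite{chebotarev}.
\end{enumerate}

\section{Undecidability under Reshuffling}

In this section all learners are deterministic and finite-state, and are trained with reshuffling. We state our main result and its consequences for underfitting.

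\begin{thm}[The Capacities of Reshuffled Learners]\label{thm:values}
A real number $\gamma$ is the peak capacity of a learner with hypothesis space $\G$ if and only if $\gamma$ is lower semicomputable and $0\le\gamma\le\log K$. For $\gamma>0$, the learner can be constructed effectively.
\end{thm}

\begin{thm}[The Inapproximability of Underfitting]\label{thm:gap}
Fix $K\ge2$ and $0<\epsilon<1/2$.
\begin{enumerate}
\item[(a)] No algorithm distinguishes learners with $C^*_{\A}\le\epsilon$ from learners with $C^*_{\A}=\log K$.
\item[(b)] For each fixed $\D$ with $0<\E_{\D}[C_D]<\log K$, it is undecidable whether a learner underfits at all iterations.
\item[(c)] If $K\ge2^\kappa+1$, no algorithm distinguishes learners with $\Fit(\A)\le\epsilon$ from learners with $\Fit(\A)=1$.
\end{enumerate}
\end{thm}

By (a), the constant guess $\frac12\log K$ has the smallest worst-case error of any algorithm for estimating $C^*_{\A}$. In (b) the threshold is a constant, so the result does not rely on the uncomputability of dataset complexity.

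The proof has three steps. We encode a Diophantine equation in a test that survives shuffling. We then use the test to control a switch in a randomized automaton. Finally, we obtain that automaton's random bits from the shuffle.

\subsection{A Test That Survives Shuffling}

A \emph{counting function} on words has the form
\[
f(z_1\cdots z_n)=\alpha M_{z_1}\cdots M_{z_n}\beta,
\]
where the row vector $\alpha$, the matrices $M_z$ and the column vector $\beta$ have nonnegative integer entries. The number of accepting paths of a nondeterministic finite automaton is an example. Direct sums and Kronecker products show that counting functions are effectively closed under addition and multiplication. We write $\tilde v$ for a uniformly random rearrangement of a word $v$.

\begin{lem}\label{lem:test}
From a lower semicomputable $p\in(0,1]$ one can effectively construct a finite alphabet $\Sigma$ and positive counting functions $a,r$ such that
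\[
\frac{a(u)}{a(u)+r(u)}\le p\quad\text{for all }u\in\Sigma^*
\]
and
\[
\sup_{v\in\Sigma^*}\frac{\E a(\tilde v)}{\E a(\tilde v)+\E r(\tilde v)}=p.
\]
\end{lem}

\begin{proof}
Apply (R1) to
\[
U=\{(k_1,k_2):k_1/(k_1+k_2)<p\}
\]
to obtain $F(k_1,\dots,k_m)$. Write $1-F^2=F_+-F_-$, where $F_+$ and $F_-$ are sums of monomials with coefficient one, possibly repeated. We call these summands \emph{terms}. At integer points, $F_-<F_+$ holds exactly when $F=0$.

\emph{Basic functions.} Let $\nu_x(u)$ be one plus the number of occurrences of the letter $x$ in $u$. A letter $s\ne x$ cuts $u$ into $k=\nu_s(u)$ possibly empty pieces $u_1,\dots,u_k$. Put
\[
\pi_{s,x}(u)=\prod_{i=1}^k\nu_x(u_i),\qquad
\pi'_{s,x}(u)=\sum_{i=1}^k\frac{\pi_{s,x}(u)}{\nu_x(u_i)}.
\]
The function $\nu_x$ counts the ways to mark at most one $x$. The function $\pi_{s,x}$ counts the ways to do so in every piece. The function $\pi'_{s,x}$ counts the ways to select one piece and do so in every other piece. A nondeterministic finite automaton can make these choices, so all three are positive counting functions.

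\emph{Construction.} The alphabet contains \emph{separators} $s_1,\dots,s_m$ and a \emph{base letter} $b$. For each term $k_{i_1}\cdots k_{i_\ell}$, add fresh letters $x_1,\dots,x_\ell$, put $x_0=b$, and call $x_\ell$ the \emph{end letter} of the term. A constant term has end letter $b$. For a term of $F_-$, also add fresh letters $y_1,\dots,y_\ell$.

For $1\le j\le\ell$, with $s=s_{i_j}$, a term of $F_+$ contributes the constraint
\begin{equation}\label{eq:plus}
\nu_{x_j}<\pi_{s,x_{j-1}},
\end{equation}
and a term of $F_-$ contributes the two constraints
\begin{equation}\label{eq:minus}
\nu_{x_{j-1}}\pi'_{s,y_j}<\pi_{s,y_j},\qquad \pi_{s,y_j}<\nu_{x_j}.
\end{equation}
The last constraint compares the end letters:
\begin{equation}\label{eq:last}
\prod_{\text{terms of }F_-}\nu_{\rm end}<\prod_{\text{terms of }F_+}\nu_{\rm end}.
\end{equation}
List all constraints as $L_i<R_i$. Find a positive integer $B$ with $1/(1+B)<p$, and define
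\begin{gather*}
W=\prod_iR_i,\qquad V=\sum_iL_i\prod_{j\ne i}R_j,\\
a=\nu_{s_1}W,\qquad r=\nu_{s_2}W+B\nu_{s_1}V.
\end{gather*}

\emph{The upper bound.} Fix $u$ and let $k_i=\nu_{s_i}(u)$. Then
\[
\frac ra=\frac{k_2}{k_1}+B\sum_i\frac{L_i}{R_i}.
\]
If a constraint fails, then $r/a\ge B$, so $a/(a+r)<p$.

Suppose all constraints hold. Constraint \eqref{eq:plus} gives $\nu_{x_j}<(\nu_{x_{j-1}})^{k_{i_j}}$. The first constraint in \eqref{eq:minus} implies that, on every piece, $\nu_{y_j}$ exceeds $\nu_{x_{j-1}}(u)$. The second then gives $\nu_{x_j}>(\nu_{x_{j-1}})^{k_{i_j}}$. Iterating along each term and using \eqref{eq:last}, we obtain
\[
\nu_b^{F_-(k)}<\nu_b^{F_+(k)}.
\]
Since $\nu_b\ge1$, this forces $F(k)=0$. Hence $(k_1,k_2)\in U$, and $a/(a+r)\le k_1/(k_1+k_2)<p$.

\emph{The supremum.} The upper bound shows that the supremum is at most $p$. For the converse, fix $(k_1,k_2)\in U$ and extend it to a positive root $k$ of $F$. For a small $\eta\in(0,1)$, give each letter other than a separator a positive exponent. Set $\lambda_b=1$. Along terms of $F_+$ set
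\[
\lambda_{x_j}=(1-\eta)k_{i_j}\lambda_{x_{j-1}},
\]
and along terms of $F_-$ set
\[
\lambda_{y_j}=(1+\eta)\lambda_{x_{j-1}},\qquad
\lambda_{x_j}=(1+\eta)k_{i_j}\lambda_{y_j}.
\]
Assign to $\nu_x$, $\pi_{s_i,x}$ and $\pi'_{s_i,x}$ the \emph{degrees} $\lambda_x$, $k_i\lambda_x$ and $(k_i-1)\lambda_x$, and let degrees add under multiplication. In \eqref{eq:plus} and \eqref{eq:minus}, each left side has smaller degree than its right side. As $\eta\to0$, the degrees of the two sides of \eqref{eq:last} tend to $F_-(k)<F_+(k)$. We can therefore fix $\eta$ so that $\deg L_i<\deg R_i$ for all $i$.

Let $v_T$ contain $k_i-1$ copies of $s_i$ and $\lfloor T^{\lambda_x}\rfloor$ copies of each other letter $x$, and let $T\to\infty$. On every rearrangement, each basic function above is $O(T^{\deg})$. With $\Lambda=\sum_i\deg R_i$, it follows that $\E V(\tilde v_T)=o(T^\Lambda)$.

To bound $\E W$ from below, generate the rearrangement by giving each entry an independent uniform position in $[0,1]$. Let $J$ be the number of separator entries. With a positive probability independent of $T$, they cut $[0,1]$ into intervals of length at least $1/(2J+2)$. Given such positions, Chebyshev's inequality shows that, with probability tending to one, every interval contains at least $T^{\lambda_x}/(4J+4)$ copies of every other letter $x$. Each piece contains one of these intervals. On this event every $R_i$ is $\Omega(T^{\deg R_i})$, so $\E W(\tilde v_T)=\Omega(T^\Lambda)$. Therefore
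\[
\frac{\E r(\tilde v_T)}{\E a(\tilde v_T)}
=\frac{k_2}{k_1}+B\,\frac{\E V(\tilde v_T)}{\E W(\tilde v_T)}
\longrightarrow\frac{k_2}{k_1}.
\]
The supremum of $k_1/(k_1+k_2)$ over $U$ is $p$.
\end{proof}

\subsection{A Randomized Switch}

The test must be applied to a complete epoch, although epoch boundaries are invisible. A marker that occurs twice in the dataset will occasionally reveal them.

\begin{lem}\label{lem:switch}
From $p$ one can effectively construct a randomized finite automaton over $\Sigma\cup\{\#\}$, with dyadic transition probabilities and a flag in its state, such that:
\begin{enumerate}
\item[(i)] after any fixed word, the flag is on with probability at most $p$;
\item[(ii)] for each $p'<p$ there are a dataset $d$ and an integer $e\ge1$ such that, after $e$ reshuffled epochs of $d$, the flag is on with probability greater than $p'$.
\end{enumerate}
\end{lem}

\begin{proof}
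Multiply all vectors and matrices representing $a$ and $r$ by a common $\xi=2^{-j}$. Choose $j$ so that the initial vectors and all matrix rows have sum at most one, and all entries of the final vectors are at most one.

A \emph{tester} selects one of the two representations by a fair coin. It runs the resulting chain on a word $u$, sending missing probability to a dead state. It then issues a verdict with the probability given by the final vector: \textsc{on} if it selected $a$, and \textsc{off} if it selected $r$. The two verdicts have probabilities
\begin{equation}\label{eq:verdict}
\tfrac12\xi^{|u|+2}a(u)\quad\text{and}\quad\tfrac12\xi^{|u|+2}r(u).
\end{equation}

Our automaton starts with the flag off and divides the occurrences of $\#$ into consecutive groups of six. In each group it runs a fresh tester on the word between the third and fourth markers. Call the group \emph{framed} if its second and third markers are adjacent and its fourth and fifth markers are adjacent. At the sixth marker of a framed group, the flag is set to the verdict, if there was one. The flag changes at no other time.

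For (i), suppose a group sets the flag on with probability $q_1$ and off with probability $q_0$. Lemma~\ref{lem:test} gives $q_1\le p(q_0+q_1)$. If the flag was on with probability $q\le p$, it is now on with probability $q(1-q_0-q_1)+q_1\le p$.

For (ii), take $d=v\#\#$ with $v\in\Sigma^*$. Each group occupies its own three epochs, so the outcomes of the groups are independent and identically distributed. A group is framed exactly when its first epoch ends with $\#$, its second begins and ends with $\#$, and its third begins with $\#$. This has positive probability, and conditional on it the tested word is distributed as $\tilde v$. By \eqref{eq:verdict}, the probability that the flag is on after $3i$ epochs tends to $\E a(\tilde v)/(\E a(\tilde v)+\E r(\tilde v))$ as $i\to\infty$. Lemma~\ref{lem:test} supplies a $v$ for which this exceeds $p'$.
\end{proof}

\subsection{Removing the Randomness}

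Verdicts are rare and training is unbounded, so even a small bias in the random bits could destroy property (i). We extract bits that are exactly fair for every dataset.

Add two \emph{coin letters}, $0$ and $1$. Pair the first occurrence of a coin letter in the training stream with the second, the third with the fourth, and so on. A pair is \emph{mixed} if its letters differ, and its \emph{value} is then its first letter. Divide the mixed pairs into consecutive triples. Each triple yields a \emph{coin}, the sum of its three values modulo two. The \emph{outline} of the stream is obtained by replacing both letters of each mixed pair by blanks.

\begin{lem}\label{lem:coins}
For any dataset and any even number of reshuffled epochs, the coins are independent and fair conditional on the outline.
\end{lem}

\begin{proof}
Call a pair \emph{inner} if it lies within one epoch. Swapping the letters of an inner mixed pair preserves both the outline and the probability of the stream. Given the outline and the values of the other mixed pairs, the values of the inner mixed pairs are thus independent and fair. It suffices to show that each triple contains an inner pair.

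If an epoch has an even number of coin letters, all pairs are inner. Otherwise, divide the stream into blocks of two epochs. No pair crosses between blocks, and each block has exactly one pair that is not inner. A block contains an even number of $1$s, and hence an even number of mixed pairs. So if its one exceptional pair is mixed, it also contains an inner mixed pair.

Suppose three consecutive mixed pairs all failed to be inner. They would lie in three different blocks. The block of the middle one would contain a further mixed pair between the first and the third, a contradiction.
\end{proof}

Fix a default hypothesis $g_0\in\G$, and write $\delta_g$ for the point mass at $g$.

\begin{lem}\label{lem:learner}
From a lower semicomputable $p\in(0,1]$ one can effectively construct a deterministic learner $\A_p$ such that:
\begin{enumerate}
\item[(i)] on every dataset and at every iteration, $\Pr[G_t\ne g_0]\le p$;
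\item[(ii)] for each $p'<p$ there are $q>p'$, an iteration $t$, and datasets $(d_g)_{g\in\G}$ of equal size such that, on $d_g$, the model $G_t$ has law $q\delta_g+(1-q)\delta_{g_0}$.
\end{enumerate}
\end{lem}

\begin{proof}
Choose $\ell\ge1$ so that $\ell$ fair bits suffice for each transition of the switch in Lemma~\ref{lem:switch}. The example space consists of $\Sigma$, the marker, the coin letters, and a letter $z_g$ for each $g\in\G$. Further examples may be added, and are ignored.

The learner extracts coins as above, which takes finitely many states. It stores them in a buffer of size $\ell$ and discards coins that arrive when the buffer is full. On a letter of $\Sigma\cup\{\#\}$, it checks the buffer. If the buffer is full, it uses up its contents to perform a transition of the switch. Otherwise it skips the letter. On $z_g$ it writes $g$ into a register that initially holds $g_0$. Its model is the content of the register if the flag is on, and $g_0$ otherwise.

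Fix a dataset and an even number of epochs covering iteration $t$. The outline determines when coins arrive, which letters are skipped, and which coins each transition uses. By Lemma~\ref{lem:coins}, conditional on the outline, the switch is simulated exactly on a fixed word. Lemma~\ref{lem:switch}(i) now gives (i).

For (ii), take $d$ and $e$ from Lemma~\ref{lem:switch}(ii). Let $d_g$ consist of $d$, one copy of $z_g$, and $M$ copies of each coin letter. Let $t$ be the end of epoch $e$. The register then holds $g$, and the probability $q$ that the flag is on does not depend on $g$. The letters coming from $d$ form $e$ reshuffled epochs of $d$. It remains to show that the probability of skipping any of them tends to zero as $M\to\infty$.

In each epoch, these letters cut the coin letters into $|d|+1$ runs. The length of each run tends to infinity in probability. These lengths are independent of the order of the coin letters among themselves, in which any fixed number of consecutive letters are asymptotically independent and fair. Thus, with probability tending to one, every run in the first $e$ epochs contains $3\ell$ disjoint copies of $010$. Each copy contains a mixed pair, however the pairing falls. Every run then fills the buffer, and nothing is skipped.
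\end{proof}

\subsection{Proofs of the Theorems}

\begin{proof}[Proof of Theorem~\ref{thm:values}]
Clearly $0\le C^*_{\A}\le\log K$. For each $t$, $n$ and rational distribution on $Z^n$, the number $I(G_t;D)$ is computable from these data. Its supremum $C^*_{\A}$ is therefore lower semicomputable.

Conversely, let $\Gamma(q)$ be the capacity of the channel $g\mapsto q\delta_g+(1-q)\delta_{g_0}$. This function is continuous and computable, with $\Gamma(0)=0$ and $\Gamma(1)=\log K$. Every distribution with mass at least $1-q$ on $g_0$ is a convex combination of the rows of this channel. Lemma~\ref{lem:learner}(i) and the data processing inequality give $C^*_{\A_p}\le\Gamma(p)$. Lemma~\ref{lem:learner}(ii) and continuity give the reverse inequality. Thus
\begin{equation}\label{eq:value}
C^*_{\A_p}=\Gamma(p).
\end{equation}
Given a lower semicomputable $\gamma\in(0,\log K]$, put
\[
p=\sup\{q\in\mathbb Q\cap[0,1]:\Gamma(q)<\gamma\}.
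\]
This set can be enumerated from a program for $\gamma$. By continuity, $p>0$ and $\Gamma(p)=\gamma$, so $\A_p$ is the required learner. A constant learner handles $\gamma=0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:gap}]
We reduce from the halting problem. Fix a rational $p_0\in(0,\epsilon]$ with $\Gamma(p_0)\le\epsilon$. Given a Turing machine and an input, let $p=1$ if the machine halts and $p=p_0$ otherwise. This number is effectively lower semicomputable, so we can construct $\A_p$. Equation \eqref{eq:value} proves (a). Taking $\epsilon<\E_{\D}[C_D]$ proves (b).

For (c), suppose first that $p=p_0$. For every $\D$ and $t$, we have $G_t=g_0$ with probability at least $1-\epsilon$. On that event the pointwise transfer is at most $-\log(1-\epsilon)<1\le C_D$. Hence $\Fit(\A_p)\le\epsilon$.

If $p=1$, let $D$ be uniform on the datasets $d_g$ with $g\ne g_0$. With probability $q$, which can be made arbitrarily close to one, the model is the corresponding $g$. Its pointwise transfer is $\log(K-1)\ge\kappa\ge C_D$. Hence $\Fit(\A_p)=1$.
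\end{proof}

\section{Computability without Reshuffling}

We now show that Theorems~\ref{thm:values} and~\ref{thm:gap}(a) fail for the other two schedules.

\begin{thm}[The Computability of Capacity]\label{thm:computable}
\leavevmode
\begin{enumerate}
\item[(a)] Under the cyclic schedule, the peak capacity of a deterministic finite-state learner is the logarithm of an integer computable from the learner.
\item[(b)] Under sampling with replacement, an algorithm computes the peak capacity of any deterministic or randomized finite-state learner to any requested precision.
\end{enumerate}
\end{thm}

In (b), each dataset defines a Markov chain, but the mixing times of these chains need not be bounded. We will show that, after periodicity is removed, all chains of a given size change slowly on a logarithmic time scale. This allows us to replace the training time by a real variable.

Below, $P$ is any $N\times N$ stochastic matrix, and
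\begin{gather*}
L=N!,\qquad Q=P^L,\\
c=14NL^2,\qquad A=2N^2(1+2c)^N.
\end{gather*}
The norm of a matrix is its largest absolute row sum.

The next lemma combines classical ideas: the location of eigenvalues of stochastic matrices~\cite{dmitriev}, the link between resolvent bounds and differences of powers~\cite{nagy}, and the variation argument of LeVeque and Trefethen~\cite{leveque}. We give a proof because we need a computable constant that is independent of $P$.

\begin{lem}\label{lem:slow}
For all $t\ge1$, $\|Q^t-Q^{t-1}\|\le A/t$.
\end{lem}

\begin{proof}
\emph{Eigenvalues.} We first show that every eigenvalue $\mu$ of $Q$ satisfies
\begin{equation}\label{eq:stolz}
|1-\mu|\le c(1-|\mu|).
\end{equation}
Write $\mu=(\rho\omega)^L$, where $Pv=\rho\omega v$, $0\le\rho\le1$ and $|\omega|=1$. Normalize $v$ so that $v_i=1=\max_j|v_j|$ for some $i$.

For $0\le k\le N$, the number $\rho^k=\bar\omega^k(P^kv)_i$ is a weighted average of the numbers $\operatorname{Re}(\bar\omega^kv_j)$. So some $j$ satisfies
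\[
|v_j-\omega^k|^2\le2-2\rho^k\le2N(1-\rho).
\]
Two values of $k$ share the same $j$, and their difference divides $L$. The triangle inequality gives
\begin{equation}\label{eq:root}
|\omega^L-1|^2\le8NL^2(1-\rho).
\end{equation}
Let $\phi\in[-\pi,\pi]$ be the argument of $\omega^L$. If $\phi\ne0$, take $m=\lfloor\pi/|\phi|\rfloor$, so that $\pi/2\le m|\phi|\le\pi$. Applying \eqref{eq:root} to $P^m$ gives
\[
2\le|\omega^{Lm}-1|^2\le8NL^2m(1-\rho).
\]
Hence $|\phi|\le4\pi NL^2(1-\rho)$, which also holds when $\phi=0$. Since $|1-\mu|\le|\phi|+1-\rho^L$ and $1-\rho\le1-\rho^L$, we obtain \eqref{eq:stolz}.

\emph{The resolvent.} For $|z|>1$ put
\[
\Phi(z)=(z-1)(zI-Q)^{-1},\quad\sigma=|z-1|,\quad\Delta=I-Q.
\]
By (R4), the entries of $\adj(zI-Q)$ are bounded in modulus by those of $\adj(\sigma I+\Delta)$. The latter matrix has row sums $\det(\sigma I+\Delta)/\sigma$. Taking products over eigenvalues with multiplicity, we get
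\[
\|\Phi(z)\|\le\prod_\mu\frac{|z-1|+|1-\mu|}{|z-\mu|}\le(1+2c)^N=:\Theta.
\]
Here we used $|z-1|\le|z-\mu|+|1-\mu|$, together with $|1-\mu|\le c|z-\mu|$ from \eqref{eq:stolz}.

\emph{Coefficients.} We have
\[
\Phi(z)=I+\sum_{t\ge1}(Q^t-Q^{t-1})z^{-t}.
\]
Fix an entry of $\Phi$ and a circle $|z|=R>1$. On this circle, the real and imaginary parts of the entry are ratios of trigonometric polynomials of degree at most $N$. Each part is therefore constant or takes every value at most $2N$ times, so it has total variation at most $4N\Theta$. Integration by parts bounds the Fourier coefficient of the entry at frequency $-t$ by $8N\Theta/(2\pi t)\le2N\Theta/t$. Let $R\downarrow1$ and sum over a row.
\end{proof}

\begin{lem}\label{lem:rational}
For an integer $k\ge1$ and a real $\tau\ge k$, the matrix
\[
E_k(Q,\tau)=\Bigl(I+\frac\tau k(I-Q)\Bigr)^{-k}
\]
is stochastic, and $\|E_k(Q,\tau)-Q^{\lceil\tau\rceil}\|\le6A/\sqrt k$.
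\end{lem}

\begin{proof}
With $\beta=\tau/k$,
\[
(I+\beta(I-Q))^{-1}=\sum_{y\ge0}\frac{\beta^y}{(1+\beta)^{y+1}}Q^y.
\]
Thus $E_k(Q,\tau)=\E\,Q^Y$, where $Y$ is a sum of $k$ independent geometric variables. It has mean $\tau$ and variance $\tau+\tau^2/k\le2\tau^2/k$. For $j=\lceil\tau\rceil$,
\[
\E|Y-j|\le\tau\sqrt{2/k}+1\le3j/\sqrt k.
\]
Every integer $y\ge0$ satisfies $\|Q^y-Q^j\|\le2A|y-j|/j$. For $y\ge j/2$ this follows by summing Lemma~\ref{lem:slow}. For $y<j/2$ it holds because the left side is at most $2\le A$. Taking expectations completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:computable}]
Let $N=|S|$. For (a), let $S_t$ be the set of states reachable by words of length $t$. Every such word begins some dataset, so $C^t_{\A}=\log|h(S_t)|$. Since $S_t$ determines $S_{t+1}$, all values occur for $t<2^N$.

For (b), let $\iota$ be the point mass at the initial state, and let $H$ be the $N\times K$ matrix of $h$. For a probability vector $w$ on $Z$, put $P_w=\sum_zw_zP_z$. On a dataset with letter frequencies $w$, the model $G_t$ has law $\iota P_w^tH$.

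Let $X$ be the set of $K\times K$ matrices with rows
\[
\iota P_{w_1}^tH,\ \dots,\ \iota P_{w_K}^tH,
\]
where $t\ge0$ and $w_1,\dots,w_K$ are real probability vectors. Any $K$ rational probability vectors are the frequencies of datasets of a common size. By (R3) and continuity,
\[
C^*_{\A}=\sup_{W\in X}\capa(W).
\]

Let $X_k$ consist of the matrices above with $t<Lk$, together with all matrices whose rows are
\[
\iota\,E_k(P_{w_i}^L,\tau)\,P_{w_i}^{s}H,\qquad i=1,\dots,K,
\]
for a common real $\tau\ge k$ and a common integer $0\le s<L$. Match $(\tau,s)$ with $t=L\lceil\tau\rceil+s$; every $t\ge Lk$ arises in this way. By Lemma~\ref{lem:rational}, the Hausdorff distance between $X$ and $X_k$ is at most $6A/\sqrt k$.

For fixed $k$, the set $X_k$ has an explicit first-order definition over the reals with rational coefficients. By (R2), we can list all stochastic $K\times K$ matrices with entries in $k^{-1}\mathbb Z$ that lie within $K/k$ of a point of $X_k$. Every stochastic matrix is within $K/k$ of a stochastic matrix with such entries. The list is therefore within Hausdorff distance $6A/\sqrt k+K/k$ of $X$. Use the modulus of continuity of $\capa$ to choose $k$ for the requested precision, and maximize $\capa$ over the list.
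\end{proof}

\section{Discussion}

For sampling with replacement, Theorem~\ref{thm:computable} provides capacity bounds of the kind sought in~\cite{sehra}. Given a computable threshold $\theta$, refining the estimate decides whether $C^t_{\A}<\theta$ for all $t$, provided that $C^*_{\A}\ne\theta$. Under reshuffling, no promised margin short of the whole range helps. The reason is that an epoch preserves exact counts. A letter that appears $k-1$ times supplies the same integer $k$ in every epoch, and unlimited training amplifies rare tests of that integer.

Our lower bound uses the supremum in the definition of capacity in an essential way. The datasets that approach it have no prescribed size, and the distributions on them are not product distributions. The learners are also artificial, so the result does not say that any particular training method is hard to analyze.

We leave two questions open. The first is whether the lower bound survives when the entries of $D$ must be independent and identically distributed. The second is whether peak capacity is computable for deterministic learners that shuffle once and then keep the same order.

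\section{Conclusion}

Finite memory and deterministic updates do not make underfitting decidable. Under reshuffling, the peak capacity of such a learner can be any lower semicomputable number in its natural range. Under sampling with replacement, it can always be computed. A general method for bounding the fit of fixed-capacity learners must therefore take the sampling schedule into account.

\end{document}
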